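\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\Tloc}{T_{\mathrm{loc}}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Why On-Policy Distillation Recovers a Nearby Teacher:\\A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-policy distillation (OPD) trains a language model to match a teacher along
the model's own samples. For a teacher at parameter distance $\rho$ from the
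initial student, \citet{zhao2026} proved that the OPD mean flow reduces the
loss exponentially for a time of order $1/\rho$, up to a spectral residual and
an error $O(\rho^3+\rho^4/\delta)$, where $\delta$ is the spectral cutoff. We
give a short, self-contained proof of this theorem, including its explicit
constants. The proof uses one lemma and one scalar inequality. The lemma
compares the loss and the update with the Fisher matrix of the \emph{current}
student, so that both sides are averaged over the same rollouts. The
inequality completes a square along each eigenvector and replaces the coupled
energy estimates of the original argument. The same proof shows that the
Lipschitz-Hessian assumption and the term $\rho^4/\delta$ can both be dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

On-policy distillation (OPD) is a standard way to transfer capabilities from
one language model to another \citep{agarwal2024,gu2024}. The student samples
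responses, and its next-token distributions on the sampled prefixes are moved
toward those of the teacher. The update treats these prefixes as fixed,
although their distribution depends on the student. OPD is therefore not, in
general, gradient descent on its own population loss.

\citet{zhao2026} observe that OPD removes most of the loss when the teacher is
obtained by further reinforcement learning from the initial student. As a
conditional explanation, they prove a local recovery theorem for any nearby
teacher in the student's parameter space (their Theorem~5.2, stated in full as
Theorem~C.1). Their proof prepares five auxiliary results for an expansion
around the teacher. It then tracks a quadratic energy and its low-curvature
part through coupled differential inequalities. This leads to our question:
\begin{center}
\emph{How little is needed to prove that OPD recovers a nearby teacher?}
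\end{center}

We show that two changes remove much of the argument: expanding at the current
student, and introducing the spectral cutoff only after integrating in time.
This paper contributes the following:
\begin{itemize}[leftmargin=*,itemsep=3pt,topsep=4pt,parsep=0pt]
  \item We prove the full recovery theorem, with the same time horizon and
  with error terms no larger than the original ones
  (Theorem~\ref{thm:full}). The only outside tools are Taylor's theorem and
  existence and uniqueness for Lipschitz ODEs. Section~\ref{sec:comparison}
  compares the two proofs.

  \item We obtain a stronger statement from the same steps. It assumes nothing
  about derivatives of the population loss, and its error is $O(\rho^3)$
  uniformly in the cutoff (Section~\ref{sec:bound}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Theory of on-policy distillation.}
The theorem studied here, its setting and its constants are due to
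\citet{zhao2026}, and theirs is the only earlier proof that we know. We keep
their plan of comparing the flow with a quadratic model. We also reuse, and
prove again, two of their steps: Lipschitz continuity of the Fisher matrix
through stability of the rollout law, and confinement through the reciprocal
of the distance to the teacher. \citet{cai2026} use a local quadratic model of
OPD with fixed contexts, and \citet{bao2026} expand the token-averaged KL
around the initial student. Other analyses concern how updates propagate
across prefixes \citep{hong2026}, one-step changes in token probabilities
\citep{zhang2026}, and sample complexity \citep{liu2026}.

\paragraph{KL estimators and linearized training.}
Our ingredients are individually familiar. For a log-ratio $r$,
\citet{schulman2020} notes that $e^{-r}-1+r$ is an unbiased estimator of the
KL divergence and that $r^2/2$ is accurate to second order. \citet{tang2025}
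point out that differentiating $r^2/2$ gives an unbiased KL gradient.
Comparison with a linear model underlies lazy training
\citep{chizat2019,boix2023}. In that literature, \citet{cao2019} linearize at
the current iterate, and \citet{bowman2022} control deviations along each
eigendirection. The square that we complete is the classical energy identity
for linear parabolic equations \citep[Section~7.1]{evans2010}. Changing a
rollout one draw at a time is the usual telescoping argument for simulation
lemmas such as that of \citet{kearns2002}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
A policy $\pi_\theta(a\mid s)$, with $\theta\in\mathbb R^d$, gives the
probability of a token $a$ from a finite vocabulary after a prefix $s$. Its
score is $\psi_\theta(a,s)=\nabla_\theta\log\pi_\theta(a\mid s)$. The teacher
policy is $\pi_T$. We write $\norm\cdot$ for the Euclidean norm of a vector
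and the operator norm of a matrix.

\paragraph{On-policy distillation.}
A trajectory $\tau\sim\pi_\theta$, which may be one response or a batch, has a
finite nonempty collection $\cS(\tau)$ of scored prefixes. Let $d_\theta$ be
the law of a prefix obtained by sampling $\tau$ and then choosing uniformly
from $\cS(\tau)$. The loss, the detached gradient and the Fisher matrix are
\begin{equation}
\begin{aligned}
 \cL(\theta)&=\E_{s\sim d_\theta}\,
   \KL\bigl(\pi_\theta(\cdot\mid s)\,\Vert\,\pi_T(\cdot\mid s)\bigr),\\
 g(\theta)&=\E_{s\sim d_\theta}\,\nabla_\theta
   \KL\bigl(\pi_\theta(\cdot\mid s)\,\Vert\,\pi_T(\cdot\mid s)\bigr),\\
 H(\theta)&=\E_{s\sim d_\theta}\,\E_{a\sim\pi_\theta(\cdot\mid s)}\,
   \psi_\theta(a,s)\psi_\theta(a,s)^\top\succeq0.
\end{aligned}
\label{eq:definitions}
\end{equation}
As in \citet{zhao2026}, each trajectory is thus normalized by its own number
of scored prefixes. The OPD mean flow is
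\begin{equation}
 \dot\theta(t)=-g(\theta(t)),\qquad\theta(0)=\theta_0.
 \label{eq:flow}
\end{equation}

\section{Local Recovery with a Nearby Teacher}
\label{sec:main}

Section~\ref{sec:bound} states the assumptions and the bound.
Section~\ref{sec:comparison} explains which parts of the original proof are no
longer needed.

\subsection{The Recovery Bound}
\label{sec:bound}

\paragraph{Setting.}
Write $\theta_T=\theta_0+\Delta$ for the teacher's parameters and set
$\rho=\norm\Delta$. The following conditions refer to an open neighborhood of
the closed ball $\cB_{2\rho}$ of radius $2\rho$ about $\theta_T$.
\begin{enumerate}[label=(A\arabic*),itemsep=3pt]
 \item The teacher is $\pi_T=\pi_{\theta_T}$, and token probabilities are
 positive and differentiable in $\theta$.

 \item At every prefix that can occur and every token,
 $\norm{\psi_\theta}\le B$ and
 $\norm{\psi_\theta-\psi_{\theta'}}\le L_s\norm{\theta-\theta'}$. A trajectory
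 uses at most $M$ token draws from $\pi_\theta$. Nothing else in its
 generation depends on $\theta$; this covers prompts, auxiliary randomness,
 and the rules for stopping, masking and postprocessing.

 \item \emph{(Optional.)} The loss $\cL$ is $C^2$ and its Hessian is
 $L_\cL$-Lipschitz.
\end{enumerate}
These are conditions (S1)--(S3) of \citet{zhao2026}, without their hypothesis
that $\cL$ and $g$ can be differentiated under the rollout expectation. We use
their constants
\begin{equation}
 C_g:=\tfrac32BL_s+(M+1)B^3,\qquad \Tloc:=\frac1{2C_g\rho},
 \label{eq:constants}
\end{equation}
with $\Tloc=\infty$ if $C_g=0$. Times $t$ are always finite.

\paragraph{Spectral residual.}
Let $u_i$ be an orthonormal eigenbasis of $H_0:=H(\theta_0)$, with eigenvalues
$\lambda_i\ge0$. For a cutoff $\delta>0$, the residual is
\begin{equation}
 E_\Delta(\delta):=\frac12\sum_{\lambda_i\le\delta}\lambda_i(u_i^\top\Delta)^2
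 \le\frac\delta2\rho^2.
 \label{eq:residual}
\end{equation}

\begin{theorem}[Short form of Theorem~\ref{thm:full}]
\label{thm:main}
Assume (A1) and (A2), with $\rho>0$. The flow in Eq~\eqref{eq:flow} has a
unique solution through time $\Tloc$, and this solution stays within
$\frac65\rho$ of $\theta_T$. For all $\delta>0$ and $0\le t\le\Tloc$,
\begin{equation}
 \cL(\theta(t))\le e^{-\delta t}\cL(\theta_0)+E_\Delta(\delta)+27C_g\rho^3.
 \label{eq:main}
\end{equation}
\end{theorem}

Appendices~\ref{app:lemma} and~\ref{app:theorem} contain the entire proof.
Theorem~5.2 of \citet{zhao2026} additionally assumes (A3), and has radius
$2\rho$ and error $O(\rho^3+\rho^4/\delta)$. We use (A3) only to match the
explicit dependence on $L_\cL$ in their Theorem~C.1. When $C_g>0$, the proof
also gives $\cL(\theta(\Tloc))\le17C_g\rho^3$, whatever the spectrum of $H_0$
and the direction of $\Delta$.

\subsection{Comparison with the Original Proof}
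\label{sec:comparison}

\paragraph{At the current student, the update has a single error term.}
Let $z=\theta-\theta_T$ and $r_\theta=\log(\pi_\theta/\pi_T)$. The original
proof compares $g(\theta)$ with $H(\theta_T)z$. These are averages under
different policies, so four errors appear: from the log-ratio, the score, the
token law and the rollout law (their Lemma~B.3). By contrast, $g(\theta)$ and
$H(\theta)z$ are averages under the same policy, and their difference is
exactly the mean of $\psi_\theta(r_\theta-\psi_\theta^\top z)$. All effects of
changing the policy are left to the Lipschitz bound on $H$, which both proofs
need in any case.

\paragraph{The same expansion handles the loss.}
The original proof differentiates $\cL$ twice through the rollout law to
identify its Hessian at the teacher (their Lemma~B.2), and then assumes that
the Hessian is Lipschitz. We write $\cL$ as the mean of
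$e^{-r_\theta}-1+r_\theta$ and substitute $r_\theta\approx\psi_\theta^\top z$
once more. This gives the quadratic approximation with an explicit cubic
remainder, without differentiating the rollout law.

\paragraph{One square replaces the coupled energy estimates.}
The original proof fixes $\delta$ at the start. It derives one differential
inequality for the total energy and another for its low-curvature part, links
them by a spectral-gap inequality, and integrates with a forcing term that
grows in time. We apply
$2\lambda x\dot x+\lambda^2x^2\le(\dot x+\lambda x)^2$ to each coordinate
$x=u_i^\top z$. This is the same Young inequality that \citet{zhao2026} apply
to the total energy, but on a single coordinate it can be integrated directly.
The resulting bound has no cutoff, so its error cannot contain $1/\delta$.

\section{Conclusion}
\label{sec:conclusion}

Local recovery for OPD follows from a first-order expansion of the log-ratio
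at the current student, Lipschitz continuity of the Fisher matrix, and one
completed square. This route proves the theorem of \citet{zhao2026} under
fewer assumptions. Like the original result, it concerns the full-vocabulary
mean flow with a shared parameterization. Eq~\eqref{eq:main} is informative
only when $C_g\rho^3$ is small relative to the initial loss, and it does not
cover top-$K$ objectives, AdamW, or teachers with a different architecture.

\clearpage
\appendix

\section{Expansion at the current student}
\label{app:lemma}

\begin{lemma}[Comparison with the current Fisher matrix]
\label{lem:current}
Let (A1) and (A2) hold near a closed ball $\cB$ centered at $\theta_T$. Then
$g$ is Lipschitz on $\cB$. For $\theta,\theta'\in\cB$ and $z=\theta-\theta_T$,
\begin{align}
 \norm{g(\theta)-H(\theta)z}&\le\tfrac13C_g\norm z^2,
 \label{eq:update}\\
 \bigl|\cL(\theta)-\tfrac12z^\top H(\theta)z\bigr|&\le\tfrac13C_g\norm z^3,
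 \label{eq:loss}\\
 \norm{H(\theta)-H(\theta')}&\le\tfrac43C_g\norm{\theta-\theta'}.
 \label{eq:fisher}
\end{align}
\end{lemma}

\begin{proof}
Let $\nu_\theta$ be the law of a prefix $s\sim d_\theta$ together with a fresh
token $a\sim\pi_\theta(\cdot\mid s)$. Write $\E$ for expectation under
$\nu_\theta$, and put $\psi=\psi_\theta(a,s)$ and
$r=\log(\pi_\theta(a\mid s)/\pi_T(a\mid s))$. Since
$\sum_a\nabla_\theta\pi_\theta(a\mid s)=0$ and $\sum_a\pi_T(a\mid s)=1$,
\[
 \cL(\theta)=\E\,r,\qquad g(\theta)=\E[r\psi],\qquad
 H(\theta)=\E[\psi\psi^\top],\qquad\E\,e^{-r}=1.
\]
From $r=\int_0^1\psi_{\theta_T+vz}(a,s)^\top z\,dv$ and (A2),
\[
 |r|\le B\norm z,\qquad|r-\psi^\top z|\le\tfrac12L_s\norm z^2.
\]

\emph{Update.}
The vector $g(\theta)-H(\theta)z=\E[\psi\,(r-\psi^\top z)]$ has norm at most
$\frac12BL_s\norm z^2\le\frac13C_g\norm z^2$.

\emph{Loss.}
We have $\cL(\theta)=\E[e^{-r}-1+r]$, and the Lagrange remainder gives
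$|e^{-r}-1+r-\frac12r^2|\le\frac16|r|^3(1+e^{-r})$. Hence
\begin{align*}
 \bigl|\cL(\theta)-\tfrac12\E(\psi^\top z)^2\bigr|
 &\le\tfrac16B^3\norm z^3\,\E[1+e^{-r}]
   +\tfrac12\E\bigl[\,|r-\psi^\top z|\,|r+\psi^\top z|\,\bigr]\\
 &\le\bigl(\tfrac13B^3+\tfrac12BL_s\bigr)\norm z^3\le\tfrac13C_g\norm z^3.
\end{align*}

\emph{Lipschitz bounds.}
Since $\sum_a\norm{\nabla_\theta\pi_\theta(a\mid s)}\le B$, the laws
$\pi_\theta(\cdot\mid s)$ and $\pi_{\theta'}(\cdot\mid s)$ differ by at most
$B\norm{\theta-\theta'}$ in $L^1$. A sample from $\nu_\theta$ depends on
$\theta$ through at most $M+1$ token draws. Switching these draws from
$\theta$ to $\theta'$ one at a time gives
$\norm{\nu_\theta-\nu_{\theta'}}_1\le(M+1)B\norm{\theta-\theta'}$. The
integrand $\psi\psi^\top$ has norm at most $B^2$ and is $2BL_s$-Lipschitz in
$\theta$. Thus $H$ has Lipschitz constant at most
$2BL_s+(M+1)B^3\le\frac43C_g$. In the same way $g$ is Lipschitz, because $r$
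and $\psi$ are uniformly bounded and Lipschitz on $\cB$.
\end{proof}

\section{Recovery bound with explicit constants}
\label{app:theorem}

Set $H_T=H(\theta_T)$ and $\varepsilon_H=\norm{H_T-H_0}$. Let $\kappa=6C_g$,
or $\kappa=\min\{6C_g,L_\cL\}$ if (A3) holds, and define
\begin{equation}
 \varepsilon_\cL:=2\varepsilon_H\rho^2+\tfrac43\kappa\rho^3,\qquad
 \varepsilon_g:=2\varepsilon_H\rho+4C_g\rho^2.
 \label{eq:errors}
\end{equation}

\begin{theorem}[Local recovery]
\label{thm:full}
Assume (A1) and (A2), with $\rho>0$. The flow in Eq~\eqref{eq:flow} has a
unique solution through time $\Tloc$. For all $0\le t\le\Tloc$ and $\delta>0$,
we have $\norm{\theta(t)-\theta_T}\le\frac65\rho$ and
\begin{equation}
 \boxed{\;\cL(\theta(t))\le e^{-\delta t}\cL(\theta_0)+E_\Delta(\delta)
   +2\varepsilon_\cL+\tfrac14\varepsilon_g^2\,t.\;}
 \label{eq:full}
\end{equation}
\end{theorem}

\begin{proof}
Write $z=\theta-\theta_T$, and apply Lemma~\ref{lem:current} on
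$\cB_{2\rho}$.

\emph{Confinement.}
As $g$ is Lipschitz, the solution exists and is unique until it reaches the
boundary of $\cB_{2\rho}$. By uniqueness it never meets $\theta_T$, where $g$
vanishes. Eq~\eqref{eq:update} and $H(\theta)\succeq0$ give, for
$t\le\Tloc$,
\[
 \frac{d}{dt}\frac1{\norm z}=\frac{z^\top g(\theta)}{\norm z^3}\ge-\frac{C_g}3,
 \qquad\text{so}\qquad
 \frac1{\norm{z(t)}}\ge\frac1\rho-\frac{C_gt}3\ge\frac5{6\rho}.
\]
The solution therefore stays within $\frac65\rho$ of $\theta_T$ and exists
through $\Tloc$.

\emph{Passing to $H_0$.}
Let $f=\dot z+H_0z=H_0z-g(\theta)$. By Eqs~\eqref{eq:update}
and~\eqref{eq:fisher} and $\norm z\le\frac65\rho$,
\begin{equation}
 \norm f\le\varepsilon_H\norm z+\tfrac53C_g\norm z^2\le\tfrac35\varepsilon_g.
 \label{eq:forcing}
\end{equation}
By Eqs~\eqref{eq:loss} and~\eqref{eq:fisher},
$|\cL(\theta)-\frac12z^\top H_Tz|\le C_g\norm z^3$ on $\cB_{2\rho}$. Under
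(A3), this identifies $\frac12z^\top H_Tz$ as the second-order Taylor
polynomial of $\cL$ at $\theta_T$, so the difference is also at most
$\frac16L_\cL\norm z^3$. In either case, on $\cB_{2\rho}$,
\begin{equation}
 \bigl|\cL(\theta)-\tfrac12z^\top H_0z\bigr|
 \le\tfrac12\varepsilon_H\norm z^2+\tfrac16\kappa\norm z^3\le\varepsilon_\cL.
 \label{eq:quadratic}
\end{equation}

\emph{Completing the square.}
The coordinates $z_i=u_i^\top z$ and $f_i=u_i^\top f=\dot z_i+\lambda_iz_i$
satisfy
\[
 \frac{d}{dt}\bigl(e^{\lambda_it}\lambda_iz_i^2\bigr)
 =e^{\lambda_it}\bigl(f_i^2-\dot z_i^2\bigr)\le e^{\lambda_it}f_i^2.
\]
Since $\lambda_i\ge0$, integration gives
$\lambda_iz_i(t)^2\le\lambda_ie^{-\lambda_it}z_i(0)^2+\int_0^tf_i(v)^2\,dv$.
Sum over $i$, and use $z(0)=-\Delta$, Eqs~\eqref{eq:forcing}
and~\eqref{eq:quadratic}, and $\frac12(\frac35)^2<\frac14$:
\begin{equation}
 \cL(\theta(t))\le\frac12\sum_i\lambda_ie^{-\lambda_it}(u_i^\top\Delta)^2
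   +\varepsilon_\cL+\tfrac14\varepsilon_g^2\,t.
 \label{eq:no-cutoff}
\end{equation}
The terms with $\lambda_i\le\delta$ contribute at most $E_\Delta(\delta)$. The
others contribute at most
$\frac12e^{-\delta t}\Delta^\top H_0\Delta\le
e^{-\delta t}\cL(\theta_0)+\varepsilon_\cL$, by Eq~\eqref{eq:quadratic} at
$\theta_0$.
\end{proof}

\paragraph{Short form.}
Eq~\eqref{eq:fisher} gives $\varepsilon_H\le\frac43C_g\rho$. Hence
$\varepsilon_\cL\le\frac{32}3C_g\rho^3$ and
$\varepsilon_g\le\frac{20}3C_g\rho^2$, and so
$\frac14\varepsilon_g^2t\le\frac{50}9C_g\rho^3$ for $t\le\Tloc$. Since
$\frac{64}3+\frac{50}9<27$, Theorem~\ref{thm:main} follows. If $C_g>0$, then
Eq~\eqref{eq:no-cutoff} and $\lambda e^{-\lambda t}\le1/(et)$ also give
$\cL(\theta(\Tloc))\le(\frac1e+\frac{32}3+\frac{50}9)C_g\rho^3\le17C_g\rho^3$.

\paragraph{The original statement in full.}
Theorem~C.1 of \citet{zhao2026} has the same $\Tloc$ and $\varepsilon_g$. Its
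radius is $2\rho$, its $\varepsilon_\cL$ has $L_\cL\ge\kappa$ in place of
$\kappa$, and its bound has the additional term $\varepsilon_g^2/(2\delta)$.
Its main assertion is therefore contained in Theorem~\ref{thm:full}. Its
remaining clauses follow directly.
\begin{itemize}[leftmargin=*,itemsep=3pt,topsep=4pt,parsep=0pt]
 \item By Eq~\eqref{eq:residual}, one may write $\delta\rho^2/2$ in place of
 $E_\Delta(\delta)$.

 \item Suppose that $\varepsilon>0$, $T_\star\le\Tloc$ is finite, and
 $E_\Delta(\delta)+2\varepsilon_\cL+\frac14\varepsilon_g^2T_\star
 \le\varepsilon/2$, as their tolerance condition implies. Then
 Eq~\eqref{eq:full} gives $\cL(\theta(t))\le\varepsilon$ whenever
 $\delta^{-1}\log\max\{1,2\cL(\theta_0)/\varepsilon\}\le t\le T_\star$.

 \item In the exact quadratic case, $\cL=\frac12z^\top H_0z$ and $g=H_0z$.
 Then $z_i(t)=e^{-\lambda_it}z_i(0)$, and splitting the sum at $\delta$ gives
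 $\cL(\theta(t))\le e^{-2\delta t}\cL(\theta_0)+E_\Delta(\delta)$.

 \item Eqs~\eqref{eq:update} and~\eqref{eq:fisher} give $g(\theta_T)=0$ and
 $Dg(\theta_T)=H_T$. If $\rho=0$, Lemma~\ref{lem:current} on a small ball
 shows that the unique solution is $\theta(t)=\theta_T$, with zero loss.
\end{itemize}

\end{document}
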